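# Catalysis arbitrarily close to equilibrium is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the quantum model of Lieb and Yngvason's axioms, adiabatic accessibility is majorization, and a state is in equilibrium when its min- and max-entropies agree. Such states are useless as catalysts, whereas the power of unrestricted catalysts is described by Rényi entropies. We show that no comparable description exists in between. For every rational $r>1$ there is a dimension $d$ such that no algorithm decides, for two $d$-level states with rational spectra, whether an uncorrelated catalyst with $H_{\max}-H_{\min}\le\log r$ enables the transition between them. Nor is this condition expressible by a first-order formula in real arithmetic with exponentials. With a heat bath, it is undecidable whether $k_BT\ln2$ of work suffices to form a block-diagonal catalyst. The obstruction lies in the exact threshold: whenever a catalyst exists, the infimum of $H_{\max}-H_{\min}$ over all catalysts can be computed to any precision.

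---

The purpose of an entropy function is to tell which processes are possible. Lieb and Yngvason showed that, for equilibrium states, a few axioms on adiabatic accessibility yield one function that does so completely [1]. Out of equilibrium they obtained two functions, which give necessary conditions and sufficient conditions [2]. Weilenmann, Kraemer, Faist and Renner realised this framework with density operators [3]. In their model the equilibrium states have flat spectra, and the two non-equilibrium functions are the min- and max-entropy.

One consequence of the axioms is the cancellation law: a bystander in equilibrium, handed back unchanged, enables no new process. Away from equilibrium the law fails and the bystander can act as a catalyst [4, 5]. Entropies nevertheless remain in control if the catalyst is arbitrary. Klimesh and Turgut characterised the resulting transitions by inequalities between Rényi entropies [6, 7], which underlie the "second laws" of Ref. [8].

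It is natural to ask for the law between these two cases, when the catalyst may lie only a bounded distance from equilibrium. If its *dimension* is bounded, an algorithm is known [9]. Otherwise there are necessary conditions on its spectrum [10], and lower bounds on the resources of imperfect or correlated catalysts [11, 12]. It is also known that the dimension of the system alone does not bound that of the catalyst [5].

In this Letter we prove that the intermediate law cannot be given by any algorithm. This holds however small the permitted positive distance from equilibrium is, and for systems of a fixed dimension depending on that distance. We know of no earlier undecidability result for catalytic majorization. The closest result is that of Scandi and Surace [13], for resource theories specified by a list of generating channels. Here the operations are the standard ones, and any proposed catalyst can be checked by sorting eigenvalues.

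We first recall the framework and the relevant measure of non-equilibrium. We then state the results for isolated systems (Propositions 1 and 2) and for a heat bath (Proposition 3), followed by an approximation theorem that limits how far they can be strengthened (Proposition 4). The proofs are in the appendices.

*Adiabatic Accessibility in the Microscopic Picture.*—All quantum systems are finite-dimensional, and $\log$ has base 2. As in Ref. [3], $\rho\prec_{\mathrm M}\sigma$ means that $\rho$ majorizes $\sigma$, so that an adiabatic process leads from $\rho$ to $\sigma$. States are composed by the tensor product. The two non-equilibrium entropies are
$$
\tilde S_-(\xi)=H_{\min}(\xi)=-\log\|\xi\|_\infty,\qquad
\tilde S_+(\xi)=H_{\max}(\xi)=\log\operatorname{rank}\xi .
$$
Their difference,
$$
\Delta(\xi)=H_{\max}(\xi)-H_{\min}(\xi),
$$
is the least entropy produced when $\xi$ is formed from an equilibrium state and then returned to one. It vanishes exactly in equilibrium. We call it the *spread*; the same quantity occurs in entanglement theory [14].

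A *catalyst* for $(\rho,\sigma)$ is a state $\xi$, of any finite dimension, with
$$
\rho\otimes\xi\prec_{\mathrm M}\sigma\otimes\xi .
$$
It is returned uncorrelated, as in the cancellation law. We write $\Delta^*(\rho,\sigma)$ for the infimum of the spreads of all catalysts.

*Main Results.*—A Turing machine started on a blank tape may accept, reject or run forever.

**Proposition 1.** *Let $r>1$ be rational. There are a dimension $d$ and an algorithm that assigns to each Turing machine two diagonal $d\times d$ density matrices $\rho,\sigma$ with rational entries, such that $\log r\le\Delta^*(\rho,\sigma)\le2\log r$ and the following hold.*

*(i) If the machine accepts, there is a catalyst of spread $\log r$ whose non-zero eigenvalues differ by at most a factor $r^2$.*

*(ii) If the machine rejects, there is an $\varepsilon>0$, depending on the machine, for which no states $\xi,\tau$ satisfy*
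$$
\Delta(\xi)\le\log r+\varepsilon,\qquad \rho\otimes\xi\prec_{\mathrm M}\tau,\qquad \|\tau-\sigma\otimes\xi\|_1\le\varepsilon .
$$

*Hence it is undecidable whether a pair of such matrices has a catalyst of spread at most $\log r$. Among pairs that have one, no computable function of the pair bounds the number of distinct eigenvalues it needs.*

By (ii), the problem remains undecidable if the bound on the spread and the final state need only be attained in a limit. Every pair in the construction has a catalyst, so the difficulty comes entirely from the requirement of staying near equilibrium.

The proof uses the spectrum of the catalyst as a record of a computation. Majorization is a continuum of linear inequalities on the distribution of its eigenvalues. One of these, together with the bound on the spread, confines the eigenvalues to a known interval. The others can then impose linear equations between rescaled pieces of the distribution. These equations force one eigenvalue for each step of a counter machine.

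The construction also excludes closed-form criteria, whether or not they can be evaluated. By an *elementary formula* we mean a finite expression built from real constants and variables, arithmetic operations, $\exp$, $\log$, inequalities, logical connectives and quantifiers over real numbers. In a fixed dimension, majorization is such a formula. So are the Klimesh–Turgut conditions, which quantify over the Rényi parameter.

**Proposition 2.** *For $r$ and $d$ as in Proposition 1, no elementary formula in the eigenvalues of two $d$-level states expresses that they have a catalyst of spread at most $\log r$.*

| Spread of the catalyst | Criterion for the transition |
|---|---|
| $0$ | Majorization [3] |
| At most $\log r$, with $r>1$ rational | No algorithm and no elementary formula, in dimension $d$ |
| Unrestricted | Inequalities between Rényi entropies [6, 7] |

*Table I. Adiabatic transitions with an uncorrelated catalyst.*

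In contact with a heat bath, block-diagonal states are ordered by thermo-majorization $\prec_{\mathrm T}$, and the two non-equilibrium functions correspond to $F_{\max}$ and $F_{\min}$ [3, 15]. The work of formation of $\xi$ is $F_{\max}(\xi)$ minus the free energy of the Gibbs state.

**Proposition 3.** *Let $r,d$ be as above. Given rational diagonal states $\rho,\sigma$ of a $d$-level system with trivial Hamiltonian, it is undecidable whether there is a block-diagonal state $\xi$, with any Hamiltonian, such that*
$$
\rho\otimes\xi\prec_{\mathrm T}\sigma\otimes\xi,\qquad F_{\max}(\xi)-F_{\min}(\xi)\le k_BT\ln r .
$$
*The same holds if the bound $k_BT\ln r$ is placed on the work of formation of $\xi$.*

These statements concern an exact threshold, and this is unavoidable.

**Proposition 4.** *There is an algorithm that, given rational diagonal states $\rho,\sigma$ which have a catalyst, computes $\Delta^*(\rho,\sigma)$ to any prescribed precision.*

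In particular, no reduction as in Proposition 1 can have a computable margin $\varepsilon$.

*Discussion.*—The results limit any axiomatic extension of Ref. [3]. For each fixed rank, the existence of a catalyst of spread at most $\log r$ is decidable by Tarski's theorem [16]. The possible transitions can therefore be enumerated, and by Proposition 1 the impossible ones cannot. Thus any sound, effectively given system of axioms fails to prove some true statement of the form "no state of spread at most $\log r$ catalyses this transition". For spread zero, the cancellation law reduces all such statements to majorization.

By Nielsen's theorem [17], Propositions 1, 2 and 4 also apply to the conversion of bipartite pure states by local operations and classical communication, with pure catalysts.

The dimension $d$ in our construction is very large, and we have not tried to reduce it. We leave open the smallest dimension in which undecidability occurs, and the corresponding question for non-flat catalysts that may become correlated with the system.

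## Appendix A: Catalysts as measures

Write $y_+=\max\{y,0\}$. For a non-negative, non-increasing step function $f$ of bounded support,
$$
\int(f-t)_+=\max_{k\ge0}\Big(\int_0^kf-tk\Big)\quad(t>0),\qquad
\int_0^kf=\inf_{t>0}\Big(\int(f-t)_++tk\Big).
$$
Majorization and thermo-majorization can therefore be tested by comparing $\int(f-t)_+$ for all $t>0$. This classical criterion turns catalysis into positivity of a multiplicative convolution, a viewpoint used in Ref. [7] and recently in Ref. [18]. We record the form that we need.

Set
$$
g_{\rho\sigma}(s)=\operatorname{tr}(\rho-s)_+-\operatorname{tr}(\sigma-s)_+ .
$$
Measures are finite and non-negative unless called signed. For a continuous function $h$ on $[0,\infty)$ that vanishes for large arguments, and a compactly supported measure $\nu$ on $[0,\infty)$, define
$$
\Phi_h^\nu(t)=\int x\,h(t/x)\,d\nu(x),\qquad t>0 .
$$
The integrand is taken to be zero at $x=0$ and is then continuous in $x$. We denote by $[\gamma]\nu$ the image of $\nu$ under $x\mapsto\gamma x$.

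If $\xi$ has non-zero eigenvalues $\lambda_1\ge\dots\ge\lambda_D$, let
$$
\nu_\xi=\frac1D\sum_{j=1}^D\delta_{\lambda_j/\lambda_1}.
$$

**Lemma 5.** *The mean of $\nu_\xi$ is $2^{-\Delta(\xi)}$. The state $\xi$ is a catalyst for $(\rho,\sigma)$ if and only if $\Phi^{\nu_\xi}_{g_{\rho\sigma}}\ge0$ everywhere.*

*Proof.* The mean is $1/(D\lambda_1)$. Summing over the eigenvalues of $\xi$ gives
$$
\operatorname{tr}(\rho\otimes\xi-\lambda_1t)_+-\operatorname{tr}(\sigma\otimes\xi-\lambda_1t)_+
=2^{\Delta(\xi)}\,\Phi^{\nu_\xi}_{g_{\rho\sigma}}(t).\tag{A1}
$$
Now apply the criterion above. ∎

Conversely, every finitely supported probability measure on $(0,1]$ with rational weights and an atom at $1$ equals $\nu_\xi$ for some $\xi$. One clears denominators to obtain the multiplicities, and then normalises the eigenvalues.

A *kernel* is a continuous, piecewise linear function with rational slopes and compact support in $(0,\infty)$. Equivalently, it is a finite sum
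$$
h(s)=\sum_kc_k(s_k-s)_+,\qquad c_k\in\mathbb Q,\quad s_k>0,\quad \sum_kc_k=\sum_kc_ks_k=0 .\tag{A2}
$$
We call the $c_k$ its coefficients and the $s_k$ its nodes. Nodes may repeat.

**Lemma 6.** *For each non-zero kernel $h$ there are diagonal states $\rho,\sigma$ such that, for every $\nu$, one has $\Phi_h^\nu\ge0$ if and only if $\Phi^\nu_{g_{\rho\sigma}}\ge0$. Their common dimension depends only on the coefficients. Their eigenvalues are rational functions, over $\mathbb Q$, of the nodes.*

*Proof.* Multiply $h$ by a positive integer so that all $c_k$ are integers. Put $Z=\sum_{c_k>0}c_ks_k$. Assign the eigenvalue $s_k/Z$, with multiplicity $|c_k|$, to $\rho$ if $c_k>0$ and to $\sigma$ if $c_k<0$. By (A2), both matrices have trace one and dimension $\sum_{c_k>0}c_k$. Finally, $g_{\rho\sigma}(s)=h(Zs)/Z$. ∎

## Appendix B: Computation by linear equations between measures

A two-counter machine has finitely many control states and two counters $m,n\ge0$. In each non-halting state it either increments a counter, or tests a counter, taking one transition if it is zero and another, with a decrement, if it is positive. There are two halting states, *accept* and *reject*, with no outgoing transitions.

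Minsky proved that every partial recursive function can be computed by such a machine, with an integer $k$ represented by the counter value $2^k$ [19]. We can thus fix one two-counter machine with the following property. Started in a non-halting state $q_0$ with counters $(N,0)$, where $N=2^k$, it accepts or rejects exactly when the $k$th Turing machine does. We also use the standard fact that no decidable set contains all accepting Turing machines and no rejecting one.

Linear equations with non-negative unknowns are known to encode computation over polynomial semirings [20, 21]. We need a version with real weights, bounded mass and bounded support.

A *dilation system* at scale $z>1$ has unknown measures $\mu_1,\dots,\mu_J$. Each $\mu_j$ is supported in a prescribed set $K_j$, which is $[1,z]$ or $\{1\}$, and $K_1=\{1\}$. There are finitely many equations of the form
$$
\sum_kc_k[\gamma_k]\mu_{j_k}=0,\qquad c_k\in\mathbb Q,\quad\gamma_k\in[1,z].\tag{B1}
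$$
One factor in the system is a parameter $\gamma$. All other factors are fixed rationals.

**Lemma 7.** *There are positive integers $J,B$ with the following property. For rational $z>1$ arbitrarily close to $1$, there are a dilation system with $J$ unknowns and a computable sequence of distinct rationals $\gamma^{(N)}\in[1,z)$ such that:*

*(a) If the machine accepts $N$, the system with $\gamma=\gamma^{(N)}$ has a finitely supported solution with rational points and weights, total mass at most $B$, and $\mu_1=2^{-N}\delta_1$.*

*(b) Suppose the system with $\gamma=\gamma^{(N)}$ has a solution with $\mu_1\ne0$. Then the machine does not reject $N$. If it accepts after $T$ steps, the measures of this solution have at least $T$ atoms in total.*

*(c) Only countably many $\gamma\in[1,z]$ admit a solution with $\mu_1\neq0$.*

*Proof.* The groups $2^{\mathbb Z}3^{\mathbb Z}$, $5^{\mathbb Z}7^{\mathbb Z}$ and $11^{\mathbb Z}13^{\mathbb Z}$ are dense in $(0,\infty)$. Choose $z>1$ in the first, and $u,v\in(1,z)$ in the second and third. By unique factorisation, the points $u^mv^n$ with $m,n\in\mathbb Z$ are distinct in the circle group $G=(0,\infty)/z^{\mathbb Z}$. Let $\gamma^{(N)}\in[1,z)$ represent $u^N$.

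*Inequalities on the circle.* We first use unknown measures on $G$. Two of them, $S$ and $O$, are supported at $1$, and $S$ will be $\mu_1$. Three more satisfy
$$
U\le O+\tfrac12[u]U,\qquad V\le O+\tfrac12[v]V,\qquad W\le V+\tfrac12[u]W .\tag{B2}
$$
For each transition $e$ of the machine there is an unknown $F_e$, subject to
$$
F_e\le G_e .\tag{B3}
$$
The measure $G_e$ and a factor $\gamma_e$ are given in the following table.

| Transition $e$ | $G_e$ | $\gamma_e$ |
|---|---|---|
| Increment $m$ | $W$ | $u$ |
| Increment $n$ | $W$ | $v$ |
| $m=0$ | $V$ | $1$ |
| $n=0$ | $U$ | $1$ |
| $m>0$, decrement | $[u]W$ | $z/u$ |
| $n>0$, decrement | $[v]W$ | $z/v$ |

For each control state $q$ other than *accept*, we require
$$
\sum_{e\text{ out of }q}F_e\ \ge\ \frac12\sum_{e\text{ into }q}[\gamma_e]F_e+\mathbf 1_{q=q_0}\,[\gamma]S .\tag{B4}
$$

*Every solution follows the run.* Iterating the first inequality of (B2) gives
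$$
U\le\sum_{m<k}2^{-m}[u^m]O+2^{-k}[u^k]U .
$$
The mass of the last term tends to zero, so $U$ is concentrated on $\{u^m:m\ge0\}$. In the same way, $V$ is concentrated on $\{v^n:n\ge0\}$ and $W$ on $\{u^mv^n:m,n\ge0\}$. By (B3), each $F_e$ is concentrated on points $u^mv^n$ with $m,n\ge0$ at which $e$ is enabled.

Suppose $S\ne0$. By (B4) for $q_0$, some $F_e$ has an atom at $\gamma$. This leaves only countably many values of $\gamma$, which gives (c).

Now let $\gamma=\gamma^{(N)}$. We claim that, for each configuration $(q,m,n)$ of the run with $q\neq$ *accept*, the right side of (B4) has an atom at $u^mv^n$. This holds initially. If it holds at one step, some $F_e$ with $e$ out of $q$ has an atom at that point. This $e$ is enabled, so it is the transition that the machine takes. The term $[\gamma_e]F_e$ then gives the claim at the next step.

At *reject* the left side of (B4) is zero, so that state is never reached. A halting run repeats no configuration, so its $T$ steps give $T$ distinct pairs of a transition $e$ and an atom of $F_e$. This gives (b).

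*An accepting run gives a solution.* Let the counters at time $t$ be $(m_t,n_t)$, and let the run take $T$ steps. Put $O=\delta_1$, $S=2^{-N}\delta_1$ and
$$
U=\sum_m2^{-m}\delta_{u^m},\qquad V=\sum_n2^{-n}\delta_{v^n},\qquad W=\sum_{m,n}2^{-m-n}\delta_{u^mv^n},
$$
with $0\le m,n\le N+T$. These satisfy (B2). Put
$$
F_e=\sum_{0\le t<T:\ \text{step }t\text{ uses }e}2^{-N-t}\,\delta_{u^{m_t}v^{n_t}} .
$$
The points in each sum are distinct and $m_t+n_t\le N+t$, so (B3) holds. Condition (B4) holds with equality. Each of these measures has mass at most $4$.

*Passing to equations on the line.* Write each of (B2)–(B4) as $L\ge0$, where $L$ has the form of the left side of (B1). Regard the unknowns as measures on $[1,z]$, with $S$ and $O$ supported at $1$. For each inequality introduce three further unknowns $R,P,P'$ on $[1,z]$, and replace it by
$$
L-R=(P-P')-[z](P-P').\tag{B5}
$$
Projecting (B5) to $G$ gives $L\ge0$. Hence (b) and (c) hold for the new system.

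For (a), lift the solution above to $[1,z)$, and let $R$ be the lift of the projection of $L$. The signed measure $L-R$ lives on $[1,z^2)$ and projects to zero. It therefore equals $\omega-[z]\omega$, where $\omega$ is its restriction to $[1,z)$. Take $P,P'$ to be the positive and negative parts of $\omega$. All points and weights are rational. The number of unknowns, and a bound on their total mass, depend only on the fixed machine. ∎

## Appendix C: Application to microscopic systems

### 1. Imposing constraints on the catalyst

Fix a rational $r>1$ and set
$$
\theta=1/r,\qquad a=\theta^2,\qquad\eta=\theta/4 .
$$
A probability measure on $[a,1]$ is *anchored* if it has mean $\theta$ and mass at least $\eta$ at each endpoint. An example is
$$
\nu_0=\frac{\delta_a+\theta\,\delta_1}{1+\theta},
$$
whose weights both exceed $2\eta$.

Any measure on $(a,1)$ of mass at most $\eta$ has an anchored *completion*, obtained by adding atoms at $a$ and $1$. To construct it, add the measure to $\nu_0$ and subtract the measure on $\{a,1\}$ with the same mass and first moment. This preserves rationality.

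Our kernels will depend on parameters $(\gamma,w)\in[1,z]\times(0,\frac12]$. We call a kernel *uniform* if it has a representation (A2) with fixed coefficients, whose nodes are affine functions of $(\gamma,w)$ over $\mathbb Q$ and stay in a fixed compact subset of $(0,\infty)$.

A *test* is a uniform kernel $h$ together with a fixed interval $I=[t_1,t_2]$, where $0<t_1\le t_2$ are rational. A measure $\nu$ *passes* the test if $\Phi_h^\nu\ge0$ on $I$.

**Lemma 8.** *Given tests $(h_i,I_i)$, $1\le i\le\ell$, there are uniform kernels $g_0,\dots,g_\ell$ with sum $g\neq0$ such that, for all values of the parameters:*

*(a) If a probability measure $\nu$ on $[0,1]$ has mean at least $\theta$ and $\Phi_g^\nu\ge0$, then it has mean exactly $\theta$, is supported in $[a,1]$, and passes every test.*

*(b) If $\nu$ is anchored, then $\Phi_{g_0}^\nu\ge0$ everywhere. If it also passes test $i$, then $\Phi_{g_i}^\nu\ge0$ everywhere.*

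*Proof.* All auxiliary kernels below have fixed rational nodes.

*Extending one test to all $t$.* Consider a test $(h,I)$ with $I=[t_1,t_2]$. Choose a rational interval $[A_1,A_2]\subset(0,\infty)$ containing $I$ and all nodes of $h$, for all parameters. Let $C=\sum_k|c_k|$. For a probability measure $\nu$ on $[a,1]$, the function $\Phi_h^\nu$ is $C$-Lipschitz and vanishes outside $[aA_1,A_2]$.

Choose a kernel $m\ge0$ with
$$
m(s)=\operatorname{dist}\big(s,[t_1,t_2/a]\big)\qquad\text{for }aA_1\le s\le A_2/a,
$$
and put $\tilde h=h+(C/\eta)m$. If $t\in I$ and $x\in[a,1]$, then $m(t/x)=0$. Hence
$$
\Phi_{\tilde h}^\nu=\Phi_h^\nu\quad\text{on }I,\qquad\text{for every }\nu\text{ supported in }[a,1].\tag{C1}
$$

Let $\nu$ be anchored and $t\in[aA_1,A_2]$. If $t<t_1$, the atom at $1$ contributes at least $\eta(t_1-t)$ to $\Phi_m^\nu(t)$. If $t>t_2$, the atom at $a$ contributes at least $\eta(t-t_2)$. Thus $\Phi_m^\nu(t)\ge\eta\operatorname{dist}(t,I)$. If $\nu$ passes the test, then also $\Phi_h^\nu(t)\ge-C\operatorname{dist}(t,I)$. It follows that $\Phi_{\tilde h}^\nu\ge0$ everywhere.

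*Confining the support.* Let $h_0$ be the kernel with
$$
h_0(s)=\theta s-1\quad\text{on }[1,r^2],\qquad h_0(s)=r-1\quad\text{on }[r^2,r^3],
$$
which is linear on $[\frac12,1]$ and on $[r^3,r^3+1]$, and zero outside $[\frac12,r^3+1]$.

For anchored $\nu$ we have $\Phi_{h_0}^\nu(1)=\int(\theta-x)\,d\nu=0$. Since $h_0$ is non-decreasing on $[1,r^3]$, it follows that $\Phi_{h_0}^\nu(t)\ge0$ for $1\le t\le r$. The same holds for $t\ge r$, because $h_0\ge0$ on $[r,\infty)$.

To cover $t<1$, choose a kernel $m_0\ge0$ that equals $1-s$ on $[a/2,1]$ and vanishes on $[1,\infty)$. Put $g_0=h_0+(C_0/\eta)m_0$, where $C_0$ is a rational Lipschitz constant of $h_0$. The argument with the atom at $1$ shows that $\Phi_{g_0}^\nu\ge0$ everywhere.

*Combining the kernels.* For $i\ge1$ put $g_i(s)=\tilde h_i(s/M^i)$, with $M$ a large integer. Then $\Phi_{g_i}^\nu(t)=\Phi_{\tilde h_i}^\nu(t/M^i)$, so (b) holds.

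The heights and supports of the $\tilde h_i$ are bounded independently of the parameters, and the supports stay away from zero. We can therefore fix $M$ so that the intervals
$$
[\,a\min\operatorname{supp}g_i,\ \max\operatorname{supp}g_i\,],\qquad 0\le i\le\ell,
$$
are disjoint, and so that $g_i(s)<\theta s-1$ on the support of $g_i$ for $i\geq1$. Then $g(s)=\theta s-1$ on $[1,r^2]$, and $g(s)<\theta s-1$ for $s>r^2$. Consequently
$$
x\,g(1/x)\le\theta-x\quad\text{on }[0,1],\qquad\text{strictly for }x<a .
$$

Under the hypotheses of (a),
$$
0\le\Phi_g^\nu(1)\le\int(\theta-x)\,d\nu\le0 .
$$
So $\nu$ has mean $\theta$ and is supported in $[a,1]$. The functions $\Phi_{g_i}^\nu$ then have disjoint supports, so each is non-negative. By (C1), every test is passed. ∎

### 2. Proof of Proposition 1

Take the system of Lemma 7, with $z$ so close to $1$ that $a\le z^{-5(J+1)}$. Put $p_j=z^{-5j}$. The sets $p_jK_j$ are disjoint subsets of $(a,1)$, and the $j$th will hold the unknown $\mu_j$. Let
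$$
\Omega=\{a,1\}\cup\bigcup_{j=1}^Jp_jK_j .
$$
Let $\Lambda$ be the tent-shaped kernel with support $[1/z,z]$ and peak $\Lambda(1)=1$, and write $\Lambda_b(s)=b\Lambda(s/b)$. The kernel $\Lambda_b$ has the same coefficients as $\Lambda$, with all nodes multiplied by $b$. We use three kinds of test.

*The support test.* Take $I=\{1\}$ and a fixed kernel $h\le0$ such that, for $x\in[a,1]$, one has $h(1/x)=0$ exactly when $x\in\Omega$. A measure on $[a,1]$ passes if and only if it is supported in $\Omega$. Its restriction to $(a,1)$ can then be written uniquely as $\sum_j[p_j]\mu_j$, with $\mu_j$ supported in $K_j$. We analyse the remaining tests for measures of this form.

*The equation tests.* For each equation (B1), put
$$
h=\sum_kc_k\Lambda_{b_k},\qquad b_k=\gamma_k/p_{j_k},\qquad I=[1/z,z^3],
$$
and include both $(h,I)$ and $(-h,I)$. These kernels are uniform.

For $t\in I$, the $k$th term involves only points $x$ with $x/p_{j_k}\in[z^{-3},z^4]$. The points of $\Omega$ in this range are exactly those of $p_{j_k}K_{j_k}$. Therefore, on $I$,
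$$
\Phi_h^\nu(t)=\Psi(t):=\int y\,\Lambda(t/y)\,d\omega(y),\qquad\omega=\sum_kc_k[\gamma_k]\mu_{j_k}.
$$
The signed measure $\omega$ is supported in $[1,z^2]$, so $\Psi$ vanishes outside $I$. Both tests are thus passed exactly when $\Psi$ vanishes identically. For every integer $n\ge0$,
$$
\int t^n\Psi(t)\,dt=\Big(\int s^n\Lambda(s)\,ds\Big)\int y^{n+2}\,d\omega(y),
$$
and the first factor on the right is positive. By the Weierstrass approximation theorem, $\Psi=0$ implies $\omega=0$. The converse is clear, so the two tests together are equivalent to the equation.

*The starting test.* Take $I=\{1\}$ and $h=\Lambda_{1/p_1}-\Pi_w$, where
$$
\Pi_w(s)=(1-w-s)_+-(1-s)_+-(r^2-s)_++(r^2+w-s)_+ .
$$
This uniform kernel equals $w$ on $[1,r^2]$. If $\nu$ is supported in $\Omega$ and has mean $\theta$, then
$$
\Phi_h^\nu(1)=\nu(\{p_1\})-w\theta .\tag{C2}
$$
Passing the test therefore forces $\mu_1\ne0$.

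Apply Lemma 8 to all these tests, and Lemma 6 to the resulting kernel $g$. We obtain states $\rho(\gamma,w)$ and $\sigma(\gamma,w)$. Since $g$ is uniform, their dimension $d$ does not depend on $(\gamma,w)$, and their entries are rational functions of $(\gamma,w)$ over $\mathbb Q$. We have shown:

> **(∗)** If a probability measure $\nu$ on $[0,1]$ has mean at least $\theta$ and $\Phi_{g_{\rho\sigma}}^\nu\ge0$, then its mean equals $\theta$, and its pieces $\mu_j$ solve the dilation system with $\mu_1\neq0$.

Set $\kappa=\eta/B$. To the $k$th Turing machine we assign the states with
$$
N=2^k,\qquad\gamma=\gamma^{(N)},\qquad w=\kappa2^{-N}.
$$

*Part (i).* Take the solution of Lemma 7(a), and let $\nu$ be the anchored completion of $\kappa\sum_j[p_j]\mu_j$. It passes the support test. It passes the equation tests because the equations are homogeneous, and the starting test because $\nu(\{p_1\})=w$. By Lemma 8(b), $\Phi_g^\nu\ge0$.

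The measure $\nu$ is finitely supported, with rational weights and an atom at $1$. By Lemmas 5 and 6, it belongs to a catalyst of spread $-\log\theta=\log r$. Its support lies in $[r^{-2},1]$, which gives the bound on the eigenvalues.

*Part (ii).* Suppose that states $\xi_n,\tau_n$ satisfy the three conditions with $\varepsilon_n\to0$. The function
$$
\tau\mapsto\operatorname{tr}(\tau-t)_+=\max_{0\le P\le\mathbb 1}\operatorname{tr}P(\tau-t)
$$
is $1$-Lipschitz in trace norm. Since $2^{\Delta(\xi_n)}\ge1$, Eq. (A1) gives $\Phi_{g_{\rho\sigma}}^{\nu_{\xi_n}}\ge-\varepsilon_n$.

A subsequence of the $\nu_{\xi_n}$ converges weakly to a probability measure on $[0,1]$. The limit satisfies the hypotheses of (∗), because all integrands are continuous. By Lemma 7(b), the machine does not reject.

*The bounds on $\Delta^*$.* By (∗), no catalyst has spread below $\log r$. For the upper bound, note that $\nu_0$ passes the support and equation tests. The anchored completion $\nu_1$ of $\eta\delta_{p_1}$ passes the starting test, by (C2). Each $g_i$ thus has non-negative $\Phi$ for at least one of these two measures.

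The tensor product of the corresponding states has spread $2\log r$. Its measure $\nu$ satisfies, for every kernel $h$,
$$
\Phi_h^\nu(t)=\int x\,\Phi_h^{\nu_0}(t/x)\,d\nu_1(x)=\int x\,\Phi_h^{\nu_1}(t/x)\,d\nu_0(x).
$$
Hence $\Phi_{g_i}^\nu\ge0$ for all $i$, and the tensor product is a catalyst.

*Undecidability and size.* By (i) and (ii), a decision algorithm would separate accepting from rejecting machines, which is impossible. If the counter machine accepts after $T$ steps, then (∗) and Lemma 7(b) show that every catalyst of spread at most $\log r$ has at least $T$ distinct eigenvalues. A computable bound on the number needed would bound $T$, and so would decide acceptance. ∎

### 3. Proof of Proposition 2

The real exponential field is o-minimal [22]. This means that every subset of $\mathbb R$ defined by an elementary formula is a finite union of points and intervals.

Suppose that a formula as in the proposition existed. The entries of $\rho(\gamma,w)$ and $\sigma(\gamma,w)$ are rational functions, so an elementary formula would also define
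$$
E=\big\{\gamma\in[1,z]:\ \text{for some }w\in(0,\tfrac12],\ (\rho(\gamma,w),\sigma(\gamma,w))\text{ has a catalyst of spread}\le\log r\big\}.
$$
By (∗) and Lemma 7(c), $E$ is countable. By Proposition 1(i), it contains the distinct points $\gamma^{(N)}$ for infinitely many $N$. A countably infinite set is not a finite union of points and intervals. ∎

## Appendix D: Interaction with a heat bath

*Proof of Proposition 3.* We use the same pairs $\rho,\sigma$. If the machine accepts, take the catalyst of Proposition 1(i), restricted to its support and with trivial Hamiltonian. Both $F_{\max}-F_{\min}$ and its work of formation equal $k_BT\ln r$.

Conversely, let $\xi$ be block diagonal, with probabilities $\pi_j$ and energies $E_j$ in a joint eigenbasis. With $\beta=1/k_BT$, put
$$
\lambda=\max_j\pi_je^{\beta E_j},\qquad Z_\xi=\sum_{\pi_j>0}e^{-\beta E_j},\qquad
\nu=\frac1{Z_\xi}\sum_{\pi_j>0}e^{-\beta E_j}\,\delta_{\pi_je^{\beta E_j}/\lambda}.
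$$
One has $F_{\max}(\xi)=k_BT\ln\lambda$ and $F_{\min}(\xi)=-k_BT\ln Z_\xi$ [3]. So $\nu$ is a probability measure on $(0,1]$ with mean
$$
\frac1{\lambda Z_\xi}=e^{-\beta(F_{\max}(\xi)-F_{\min}(\xi))}.
$$
The work of formation is at least $F_{\max}(\xi)-F_{\min}(\xi)$. Either bound in the proposition therefore makes this mean at least $\theta$.

Let $\rho_i$ be the eigenvalues of $\rho$. The Gibbs-rescaled step function $f^{\mathrm T}_{\rho\otimes\xi}$ has heights $\rho_i\pi_je^{\beta E_j}$ and widths $e^{-\beta E_j}$, and likewise for $\sigma$. Thus
$$
\int\big(f^{\mathrm T}_{\rho\otimes\xi}-\lambda t\big)_+-\int\big(f^{\mathrm T}_{\sigma\otimes\xi}-\lambda t\big)_+=\lambda Z_\xi\,\Phi^\nu_{g_{\rho\sigma}}(t).
$$
If $\rho\otimes\xi\prec_{\mathrm T}\sigma\otimes\xi$, the left side is non-negative. By (∗) and Lemma 7(b), the machine does not reject. A decision algorithm would again separate accepting from rejecting machines. ∎

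## Appendix E: Approximating the least spread

Let $\rho,\sigma$ be any states that have a catalyst. In this appendix, $g=g_{\rho\sigma}$ and $\Phi^\nu=\Phi_g^\nu$. Let $\theta^*$ be the largest mean of a probability measure $\nu$ on $[0,1]$ with $\Phi^\nu\ge0$. The maximum exists by weak compactness, and it is positive.

**Lemma 9.** $\Delta^*(\rho,\sigma)=-\log\theta^*$.

*Proof.* Lemma 5 gives $\Delta^*\ge-\log\theta^*$. If $g\ge0$, both sides vanish. Assume otherwise, and let $\chi$ be the measure of some catalyst.

Let $s_+=\max\operatorname{supp}g$. For $t$ slightly below $s_+$, only the atom at $1$ contributes to $\Phi^\chi(t)$. Since $g$ is linear and non-zero there, both $g$ and $\Phi^\chi$ are positive on an open interval ending at $s_+$. Near zero, $g(s)=cs$ and $\Phi^\chi(t)=ct$ for a constant $c$, which must be non-negative.

Hence $g\ge0$ outside some interval $[s_1,s_2]\subset(0,s_+)$. In particular, for $\delta>0$,
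$$
\Phi^\mu(t)\ge0\quad\text{if }\mu\text{ is supported in }[\delta,1]\text{ and }t\notin[\delta s_1,s_2].\tag{E1}
$$

Dilation acts by $\Phi^{[b]\chi}(t)=b\,\Phi^\chi(t/b)$. For each compact interval $I\subset(0,\infty)$, a finite covering argument therefore gives a finite sum $\chi_I$ of dilates of $\chi$, with repetitions, such that $\Phi^{\chi_I}\ge0$ everywhere and $\Phi^{\chi_I}\ge1$ on $I$. If $\max I<s_+$, factors $b\le1$ suffice, so $\chi_I$ can be taken to be supported in $(0,1]$.

Let $\nu$ attain $\theta^*$. We first remove its mass near zero, setting
$$
\nu'=\nu|_{[\delta,1]}+\|g\|_\infty\,\nu\big((0,\delta)\big)\,[\delta]\chi_{[s_1,s_+]} .
$$
The discarded part contributes at most $\delta\|g\|_\infty\nu((0,\delta))$ to $\Phi^\nu(t)$, and nothing if $t\ge\delta s_+$. The added part compensates for it on $[\delta s_1,\delta s_+]$. Smaller $t$ are covered by (E1). Thus $\Phi^{\nu'}\ge0$.

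For small $\delta$, the measure $\nu'$ is supported in some $[\delta',1]$ with $\delta'>0$. As $\delta\to0$ the added mass tends to zero, so the mean of $\nu'$ after normalisation tends to $\theta^*/\nu((0,1])\ge\theta^*$.

Next fix $\delta$ and a rational $\varepsilon>0$, and let $I=[\delta's_1,s_2]$. By uniform continuity, there is a finitely supported measure $\mu$ on $[\delta',1]$ with rational weights such that $|\Phi^\mu-\Phi^{\nu'}|\le\varepsilon$ on $I$. We may also require its mass and first moment to be within $\varepsilon$ of those of $\nu'$. By the choice of $\chi_I$ and by (E1), the measure $\mu+\varepsilon\chi_I$ has $\Phi\ge0$ everywhere.

Normalise this measure and dilate it so that its largest atom is at $1$. The dilation does not decrease the mean. The result is the measure of a catalyst. Letting $\varepsilon\to0$ and then $\delta\to0$ proves the lemma. ∎

*Proof of Proposition 4.* Enumerate the positive rationals as $t_1,t_2,\dots$. Let $\theta_k$ be the largest mean of a probability measure on $[0,1]$ with $\Phi^\nu(t_i)\ge0$ for all $i\le k$. By weak compactness, $\theta_k$ decreases to $\theta^*$.

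The functions $x\mapsto x\,g(t_i/x)$ with $i\le k$ are piecewise linear with rational data. Splitting mass between adjacent breakpoints, including $0$ and $1$, in a way that preserves the mean also preserves all their integrals. So $\theta_k$ is the value of a finite rational linear program.

In the other direction, for each rank $D$ and rational $\vartheta>0$, Tarski's algorithm [16] decides whether there is a catalyst of rank $D$ with $2^{-\Delta(\xi)}\ge\vartheta$. Running through all pairs $(D,\vartheta)$ gives lower bounds on $\theta^*$, whose supremum is $\theta^*$ by Lemma 9. Run both procedures until the logarithms of the best upper and lower bounds agree to the required precision. ∎
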